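# THE EXACT CONDITION FOR MULTIPLIER ESTIMATES IN THE PARTIALLY AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially augmented Lagrangian method for programs with Lipschitz differentiable data and a convex or prox-regular constraint set. We find a geometric condition which is necessary and sufficient for the convergence theorem of Noll, Torki, and Apkarian, including its multiplier estimate, to hold at a feasible point for every objective. The condition replaces their stratification and rank hypotheses, and it passes to closed projections of convex sets. For strictly feasible linear matrix inequalities and their closed projections we also obtain sharp Hölder estimates, assuming only that the computed multipliers stay bounded.

**Key words.** augmented Lagrangian, Lagrange multipliers, error bounds, matrix inequalities, SDP-representable sets

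**AMS subject classifications.** 90C22, 90C30, 90C31

## 1. Introduction.

In a partially augmented Lagrangian method, the equality constraints $g(x)=0$ are penalized in the manner of Hestenes and Powell, while a structured constraint $x\in C$ is left to the subproblem solver. Conn et al. [5, 6] analyzed this scheme for polyhedral $C$. Noll, Torki, and Apkarian [15] extended the analysis with linear and bilinear matrix inequalities (LMIs and BMIs) in view. Their main result [15, Theorem 4.4] assumes that $C$ is convex, that it admits a stratification into differentiable layers, and that a rank condition holds. It states that an accumulation point $x_*$ is a Karush–Kuhn–Tucker (KKT) point, and that the first order multiplier updates satisfy

$$\|\lambda_k^\sharp-\lambda_*\|\le K(\omega_k+\|x_k-x_*\|),\tag{1}$$

where $\omega_k$ is the subproblem tolerance and $\lambda_*$ does not depend on the run.

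The qualitative part of this theorem has since been carried much further, mostly for safeguarded methods. Stationarity of accumulation points is known under weak constraint qualifications and for general lower-level sets [1, 4, 10]. In nonlinear programming, the error bound condition is the weakest one that keeps the multipliers of the safeguarded method bounded [2]; see [11] for composite objectives. These results do not give an estimate like (1).

Such estimates are found in the local theory, where they rest on structure of the constraint set. Kanzow and Steck [12] use $C^2$-cone reducibility, the strict Robinson condition, and second order sufficiency. Calmness of the normal cone map of reducible sets is proved in [13]. For a unique multiplier, calmness of the multiplier map is characterized in [8, 14] by a graphical derivative of the normal cone map, taken at that multiplier. For nonunique multipliers, calmness is assumed or derived from further conditions [9, 19]. To our knowledge, the weakest hypothesis on the constraints under which the algorithm satisfies (1) has not been identified.

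We identify it here, for convex and more generally prox-regular sets $C$. It says that $g$ can be moved by an amount $t$ in any direction, using points of $C$ at distance $O(t)$ from $x_*$ and at distance $O(t^2)$ from the lineality space of the tangent cone. We call this condition $(\mathcal Q)$ and prove the following.

- Condition $(\mathcal Q)$ alone implies all conclusions of [15, Theorem 4.4], and it is strictly weaker than the hypotheses used there. If it fails at a feasible point, then the conclusions fail for a convex quadratic objective (Theorems 4.2 and 4.4).
- Condition $(\mathcal Q)$ passes to closed projections of convex sets, whereas stratifications do not. Hence the lifted stopping test in [15, Theorem 5.1] is unnecessary. This settles the two questions raised in [15, section 5].
- Suppose only that the multiplier updates are bounded. Then their distance to the multiplier set obeys a Hölder version of (1). The exponent is $2^{-d}$ for matrix inequalities satisfying Robinson's condition, and $1/(2^{d+1}-1)$ for closed projections of strictly feasible LMI-sets, where $d$ is a singularity degree. Neither exponent can be improved (Theorem 5.3 and Example 2).

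Section 2 recalls the method. Section 3 derives the estimates, and section 4 applies them to the algorithm and proves the converse. Section 5 treats matrix inequalities and projections. The penalty parameter is discussed in section 6, and an application in section 7.

Some of our tools are borrowed. Lemmas 3.1 and 4.1 are standard. Proposition 3.3 is a relative of the equivalence between quadratic growth and metric subregularity [3], which has been used for augmented Lagrangians in [7]. The exponent $2^{-d}$ comes from Sturm's error bound [18].

## 2. Problem setting.

We consider the program

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\in C,$$

where $g:\mathbb R^n\to\mathbb R^m$, $m\ge1$, has Jacobian $J$. Put

$$L(x;\lambda)=f(x)+\lambda^Tg(x),\qquad \Phi(x;\lambda,\mu)=L(x;\lambda)+\frac1{2\mu}\|g(x)\|^2 .$$

Gradients refer to $x$. Let $T(C,x)$ be the tangent cone and $N(C,x)$ its polar. Throughout, $x_*\in C$ is a point at which the following holds.

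$(\mathcal H_1)$ *The derivatives of $f$ and $g$ are locally Lipschitz. The set $C$ is closed, and there are $\rho\ge0$ and a closed ball $U$ centered at $x_*$ such that*

$$y^T(z-x)\le\rho\|y\|\,\|z-x\|^2\qquad\text{for all } x,z\in C\cap U,\ y\in N(C,x).\tag{2}$$

Inequality (2) is prox-regularity. Closed convex sets satisfy it with $\rho=0$. Passing to the limit in (2) shows that $N(C,\cdot)$ has closed graph near $x_*$, so regular and limiting normals coincide there.

The algorithm is that of [15], with the termination step removed.

**PARTIALLY AUGMENTED LAGRANGIAN**

1. (Preparation) Choose $\lambda_0\in\mathbb R^m$, $\mu_0,\tau\in(0,1)$, and $\omega_0,\eta_0,\alpha,\beta>0$. Put $k=0$.
2. (Optimization step) Find $x_k\in C$ with
$$\operatorname{dist}\big(-\nabla\Phi(x_k;\lambda_k,\mu_k),N(C,x_k)\big)\le\omega_k,\tag{3}$$
and put $\lambda_k^\sharp=\lambda_k+g(x_k)/\mu_k$.
3. (Decision step) If $\|g(x_k)\|\le\eta_k$, the step is *successful*, and
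$$\lambda_{k+1}=\lambda_k^\sharp,\qquad\mu_{k+1}=\mu_k,\qquad(\omega_{k+1},\eta_{k+1})=\mu_k^\beta(\omega_k,\eta_k).$$
Otherwise make a *reduction*:
$$\lambda_{k+1}=\lambda_k,\qquad\mu_{k+1}=\tau\mu_k,\qquad(\omega_{k+1},\eta_{k+1})=\mu_{k+1}^\alpha(\omega_0,\eta_0).$$
4. Increase $k$ and return to step 2.

For convex $C$, Moreau's decomposition shows that (3) is the projected gradient test of [15]. A *run* is any infinite sequence obeying these rules. As in [15], the subproblem solver is not specified. In every run $\omega_k\to0$, $\eta_k=\theta\omega_k$ with $\theta=\eta_0/\omega_0$, and $\nabla\Phi(x_k;\lambda_k,\mu_k)=\nabla L(x_k;\lambda_k^\sharp)$.

## 3. Multiplier estimates.

In this section $g(x_*)$ need not vanish. Write $J_*=J(x_*)$, $T_*=T(C,x_*)$, and $N_*=N(C,x_*)$. Let $V_*=N_*^\perp$, which is the lineality space of $T_*$. Define

$$y(\lambda)=-\nabla L(x_*;\lambda),\qquad\Lambda=\{\lambda: y(\lambda)\in N_*\},\qquad D(\lambda)=\operatorname{dist}(y(\lambda),N_*).$$

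The set $\Lambda$ is closed and convex. If it is nonempty, then $D(\lambda)\le\|J_*\|\operatorname{dist}(\lambda,\Lambda)$. For $x\in C$ put

$$\delta(x,\lambda)=\|x-x_*\|+\operatorname{dist}\big(-\nabla L(x;\lambda),N(C,x)\big).$$

The test (3) gives

$$\delta(x_k,\lambda_k^\sharp)\le\omega_k+\|x_k-x_*\|.\tag{4}$$

The rank hypothesis of [15] and the weaker condition of Robinson read as follows.

$(\mathcal H_2)$ $J_*V_*=\mathbb R^m$. Equivalently, $J_*^T\xi\in V_*^\perp$ implies $\xi=0$.

$(\mathcal R)$ $-J_*^T\xi\in N_*$ implies $\xi=0$.

Our condition is the following.

$(\mathcal Q)$ *There is $\kappa>0$ such that for every unit vector $\xi\in\mathbb R^m$ and every $t\in(0,1/\kappa]$, some point $x_*+h\in C$ satisfies*

$$\|h\|\le\kappa t,\qquad\xi^TJ_*h\le-t,\qquad\operatorname{dist}(h,V_*)\le\kappa t^2 .$$

When $\Lambda\ne\emptyset$ we also use a version adapted to a given objective, which allows nonunique multipliers.

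$(\mathcal Q_f)$ *For every $R>0$ there is $\kappa>0$ with the following property. For every $\lambda\in\Lambda$ with $\|\lambda\|\le R$, every unit vector $\xi\in N(\Lambda,\lambda)$, and every $t\in(0,1/\kappa]$, some point $x_*+h\in C$ satisfies*

$$\|h\|\le\kappa t,\qquad\xi^TJ_*h\le-t,\qquad -y(\lambda)^Th\le\kappa t^2 .$$

Finally, for $\Lambda\neq\emptyset$ and $0<\gamma\le1$, consider the estimate

$(\mathcal E_\gamma)$ *For every $R>0$ there is $K$ such that $\operatorname{dist}(\lambda,\Lambda)\le K\delta(x,\lambda)^\gamma$ whenever $x\in C$ and $\|\lambda\|\le R$.*

The left-hand side is bounded for $\|\lambda\|\le R$, so it suffices to verify $(\mathcal E_\gamma)$ for $x$ near $x_*$.

**LEMMA 3.1.** *Suppose $\delta(x^j,\lambda^j)\to0$. Then every accumulation point of $\lambda^j$ belongs to $\Lambda$. If $(\mathcal R)$ holds, then $\lambda^j$ is bounded.*

*Proof.* Choose $y^j\in N(C,x^j)$ with $\nabla L(x^j;\lambda^j)+y^j\to0$. The first claim follows because $N(C,\cdot)$ has closed graph. If $\|\lambda^j\|\to\infty$ along a subsequence, divide by $\|\lambda^j\|$. In the limit we find a unit vector $\xi$ with $-J_*^T\xi\in N_*$. ∎

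The next inequality takes the place of the least squares multiplier formula used in [5, 15].

**LEMMA 3.2.** *For every $R>0$ there is $M$ such that, for all $x,z\in C\cap U$ and $\|\lambda\|\le R$,*

$$y(\lambda)^T(z-x_*)\le M\big(\|z-x_*\|^2+\delta^2\big)+D(\lambda)\,\delta,\qquad\delta=\delta(x,\lambda).\tag{5}$$

*Proof.* Let $y$ be the projection of $-\nabla L(x;\lambda)$ onto $N(C,x)$, and let $y'$ be the projection of $y(\lambda)$ onto $N_*$. There is $M_1$, independent of $x$ and $\lambda$, with $\|y\|,\|y'\|\le M_1$ and $\|y-y(\lambda)\|\le M_1\delta$. Applying (2) at $x$ and at $x_*$ gives

$$y(\lambda)^T(z-x)\le\rho M_1\|z-x\|^2+M_1\delta\|z-x\|,$$
$$y(\lambda)^T(x-x_*)\le\rho M_1\delta^2+D(\lambda)\delta .$$

Add these inequalities and use $\|z-x\|\le\|z-x_*\|+\delta$. ∎

**PROPOSITION 3.3.** *If $\Lambda\neq\emptyset$, then $(\mathcal E_1)$ and $(\mathcal Q_f)$ are equivalent.*

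*Proof.* (1) Assume $(\mathcal Q_f)$. Let $x\in C\cap U$, $\|\lambda\|\le R$, and $s=\operatorname{dist}(\lambda,\Lambda)>0$. Write $\lambda=\lambda'+s\xi$, where $\lambda'$ is the projection of $\lambda$ onto $\Lambda$. Then $\xi\in N(\Lambda,\lambda')$ is a unit vector, and $\lambda'$ and $s$ are bounded in terms of $R$.

Apply $(\mathcal Q_f)$ at $\lambda'$ with $t=\varepsilon s$. We fix $\varepsilon>0$, depending only on $R$, so small that $t\le1/\kappa$, $x_*+h\in U$, and $(\kappa+M\kappa^2)\varepsilon\le1/2$. Then

$$y(\lambda)^Th=y(\lambda')^Th-s\xi^TJ_*h\ge st-\kappa t^2 .$$

Inequality (5) with $z=x_*+h$ now yields

$$\tfrac12\varepsilon s^2\le M\delta^2+\|J_*\|s\delta .$$

Hence $s\le K\delta$.

(2) Assume $(\mathcal E_1)$. Let $\lambda'\in\Lambda$, $\|\lambda'\|\le R$, and let $\xi\in N(\Lambda,\lambda')$ be a unit vector. For $0<s\le1$ put $\lambda=\lambda'+s\xi$, so that $\operatorname{dist}(\lambda,\Lambda)=s$. All constants below depend only on $R$.

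Choose $a$ with $a\ge1+\rho\|y(\lambda')\|$ for all such $\lambda'$. Let $h$ maximize $y(\lambda)^Th-a\|h\|^2$ subject to $x_*+h\in C\cap U$. The maximum is nonnegative, so

$$a\|h\|^2\le y(\lambda')^Th-s\xi^TJ_*h.\tag{6}$$

Together with (2), this gives

$$\|h\|^2\le-s\xi^TJ_*h,\qquad\text{and hence}\qquad\|h\|\le\|J_*\|s .$$

For small $s$ the point $z=x_*+h$ is therefore interior to $U$, and $y(\lambda)-2ah\in N(C,z)$. It follows that $\delta(z,\lambda)=O(\|h\|)$. By $(\mathcal E_1)$ there is $K_1$ with $s\le K_1\|h\|$. Consequently

$$\xi^TJ_*h\le-\|h\|^2/s\le-s/K_1^2 .$$

Moreover, (6) gives $-y(\lambda')^Th\le s\|J_*\|\|h\|\le\|J_*\|^2s^2$. The choice $s=K_1^2t$ proves $(\mathcal Q_f)$. ∎

Fix $y_*$ in the relative interior of $N_*$ and put $f_0(x)=-y_*^Tx$. This one objective detects $(\mathcal Q)$.

**PROPOSITION 3.4.** *Condition $(\mathcal Q)$ implies $(\mathcal H_2)$. It also implies that $\Lambda$ is a singleton and $(\mathcal E_1)$ holds, for every objective with $\Lambda\ne\emptyset$. Conversely, if $\Lambda=\{0\}$ and $(\mathcal E_1)$ holds for the objective $f_0$, then $(\mathcal Q)$ holds.*

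*Proof.* Assume $(\mathcal Q)$. If $J_*^T\xi\in V_*^\perp$ for a unit vector $\xi$, then $t\le\|J_*\|\kappa t^2$ for all small $t$, which is impossible. This proves $(\mathcal H_2)$. Since $N_*\subset V_*^\perp$, the set $\Lambda$ has at most one element. For that element, $|y(\lambda)^Th|\le\|y(\lambda)\|\operatorname{dist}(h,V_*)$. So $(\mathcal Q_f)$ holds, and Proposition 3.3 applies.

For the converse, note that $N(\{0\},0)=\mathbb R^m$. For every unit vector $\xi$ and small $t$, Proposition 3.3 provides $x_*+h\in C\cap U$ with $\|h\|\le\kappa t$, $\xi^TJ_*h\le-t$, and $-y_*^Th\le\kappa t^2$.

Since $V_*^\perp=\operatorname{span}N_*$, there is $c>0$ with $y_*+ce\in N_*$ for all $e\in V_*^\perp$, $\|e\|\le1$. Choose such an $e$ with $e^Th=\operatorname{dist}(h,V_*)$. Then (2) gives

$$c\operatorname{dist}(h,V_*)\le-y_*^Th+\rho(\|y_*\|+c)\|h\|^2=O(t^2).\qquad∎$$

A stratification at $x_*$ in the sense of [15, Definition 1] assigns to each nearby $x\in C$ a linear subspace of $T(C,x)$. This subspace varies smoothly with $x$ and equals $V_*$ at $x_*$.

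**COROLLARY 3.5.** *A stratification at $x_*$ together with $(\mathcal H_2)$ implies $(\mathcal Q)$.*

*Proof.* Take $f=f_0$. Then $\Lambda=\{0\}$ by $(\mathcal H_2)$. The projector $\Pi(x)$ onto the subspace at $x$ annihilates $N(C,x)$, and $\|\Pi(x)-\Pi(x_*)\|=O(\|x-x_*\|)$. For bounded $\lambda$ we obtain

$$\|\Pi(x_*)J_*^T\lambda\|=\|\Pi(x_*)y(\lambda)\|=O(\delta(x,\lambda)).$$

The map $\Pi(x_*)J_*^T$ is injective by $(\mathcal H_2)$. Thus $(\mathcal E_1)$ holds, and Proposition 3.4 applies. ∎

*Example 1.* Let $C=\{x\in\mathbb R^3:x_3\ge x_1^2,\ x_3\ge x_2^2\}$, $g(x)=x_1$, and $x_*=0$. Here $V_*=\{x_3=0\}$, and $h=(-\xi t,0,t^2)$ verifies $(\mathcal Q)$. For $t\neq0$, the tangent cone at $(t,t,t^2)$ contains no plane. Hence there is no stratification at $0$.

This $C$ is a strictly feasible LMI-set. The assertion of [15, Example 2] that all LMI-sets are stratified therefore needs an additional hypothesis. Theorem 5.3 below restores (1) for such sets under $(\mathcal H_2)$.

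## 4. Convergence.

Consider a run, and a subsequence $x_k\to x_*$, $k\in\mathcal K$.

**LEMMA 4.1.** *If $\lambda_k^\sharp$, $k\in\mathcal K$, is bounded, then $x_*$ is a KKT point, that is, $g(x_*)=0$ and $\Lambda\ne\emptyset$. Boundedness holds under $(\mathcal R)$, and also when $\mu_k$ is eventually constant.*

*Proof.* If $\mu_k$ is eventually constant, then eventually $\|g(x_k)\|\le\eta_k$, and $\eta_k$ decreases geometrically. So $g(x_*)=0$, and $\lambda_k$ and $\lambda_k^\sharp$ converge.

Otherwise $\mu_k\to0$. Between two reductions, $\mu\|\lambda\|$ increases by at most $\eta_0\mu^\alpha/(1-\mu^\beta)$, and each reduction multiplies it by $\tau$. Hence $\mu_k\lambda_k\to0$, as in [5, Lemma 4.2]. If $\lambda_k^\sharp$ is bounded on $\mathcal K$, then $g(x_k)=\mu_k\lambda_k^\sharp-\mu_k\lambda_k\to0$ on $\mathcal K$.

The remaining claims follow from (4) and Lemma 3.1. ∎

**THEOREM 4.2.** *Let $x_k\to x_*$, $k\in\mathcal K$, and assume $(\mathcal H_1)$. If $(\mathcal Q)$ holds at $x_*$, then:*

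1. *$x_*$ is a KKT point with a unique multiplier $\lambda_*$.*
2. *There is $K$ such that $\|\lambda_k^\sharp-\lambda_*\|\le K(\omega_k+\|x_k-x_*\|)$ for all $k\in\mathcal K$.*
3. *$\nabla\Phi(x_k;\lambda_k,\mu_k)\to\nabla L(x_*;\lambda_*)$, $k\in\mathcal K$.*

*If instead $\lambda_k^\sharp$, $k\in\mathcal K$, is bounded and $(\mathcal Q_f)$ holds, then $x_*$ is a KKT point and*

$$\operatorname{dist}(\lambda_k^\sharp,\Lambda)\le K(\omega_k+\|x_k-x_*\|),\qquad k\in\mathcal K.\tag{7}$$

*Proof.* Condition $(\mathcal Q)$ implies $(\mathcal H_2)$ and hence $(\mathcal R)$. In both cases, therefore, the updates are bounded and $x_*$ is a KKT point by Lemma 4.1. Proposition 3.4 or 3.3 gives $(\mathcal E_1)$, and (4) gives the estimates. Item 3 follows from item 2. ∎

By Corollary 3.5, this contains [15, Theorem 4.4].

*Remark.* Every pair $(x,\lambda)$ with $x\in C$ is a possible output $(x_0,\lambda_0^\sharp)$ of an optimization step. Indeed, take $\lambda_0=\lambda-g(x)/\mu_0$ and any $\omega_0$ above the residual. Thus $(\mathcal Q_f)$ is also necessary for (7) to hold for all such outputs, with $K$ depending only on a bound for $\lambda^\sharp$.

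A converse to Theorem 4.2 requires more, since $K$ may depend on the run, and a run might avoid the pairs at which the estimate is poor. We show that, when the multiplier is unique, a single run can be steered through infinitely many of them. Put $f_a(x)=f(x)+a\|x-x_*\|^2$.

**THEOREM 4.3.** *Assume $(\mathcal H_1)$, $g(x_*)=0$, and $\Lambda=\{\lambda_*\}$. Suppose $(\mathcal E_\gamma)$ fails for some $\gamma\in(0,1]$. Then for every sufficiently large $a$, and every choice of $\mu_0,\tau,\omega_0,\eta_0,\alpha,\beta$, there is a run for the objective $f_a$ with $x_k\to x_*$, $\mu_k\to0$, and*

$$\limsup_{k\to\infty}\frac{\|\lambda_k^\sharp-\lambda_*\|}{(\omega_k+\|x_k-x_*\|)^\gamma}=\infty.\tag{8}$$

*Proof.* Replace $f$ by $f_a$. This leaves $\Lambda$ unchanged and alters $\delta$ by a factor of at most $1+2a$, so $(\mathcal E_\gamma)$ still fails. By (2), for large $a$ we have

$$L(z;\lambda_*)\ge L(x_*;\lambda_*)+\|z-x_*\|^2,\qquad z\in C\cap U.\tag{9}$$

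Let $M$ bound $\|J\|$ on $U$. For $x\in C\cap U$ we then have $\|g(x)\|\le M\|x-x_*\|$, and $\delta(x,\cdot)$ is $M$-Lipschitz.

Choose $x^j\in C$ and bounded $\lambda^j$ such that $s_j=\|\lambda^j-\lambda_*\|$ and $\delta_j=\delta(x^j,\lambda^j)>0$ satisfy $s_j/\delta_j^\gamma\to\infty$. Then $\delta_j\to0$ and $s_j/\delta_j\to\infty$. By Lemma 3.1, $s_j\to0$.

(1) *Exact steps.* Let $x$ minimize $\Phi(\cdot;\lambda,\mu)$ over $C\cap U$. Comparison with $x_*$ and (9) give

$$\|x-x_*\|^2\le\|\lambda-\lambda_*\|\,\|g(x)\|,\qquad\text{hence}\qquad\|x-x_*\|\le M\|\lambda-\lambda_*\|.\tag{10}$$

For $\lambda$ near $\lambda_*$, the point $x$ is interior to $U$. It therefore passes the test (3) for any tolerance.

(2) *Steering steps.* We claim that for given $\mu$ and $\omega$ there is $\sigma(\mu,\omega)>0$ with the following property. If $\lambda$ and $\lambda'$ lie within $\sigma(\mu,\omega)$ of $\lambda_*$, then a successful step leads from $\lambda$ to $\lambda'$, and its iterate lies within $\omega$ of $x_*$.

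Since $\Lambda$ is nonempty and bounded, $(\mathcal R)$ holds. It also holds at all nearby points of $C$, because $N(C,\cdot)$ has closed graph. Two standard consequences of $(\mathcal R)$ are metric regularity of the system $g(x)=w$, $x\in C$, and the existence of multipliers at local minimizers [16, Example 9.44 and Corollary 6.15].

By metric regularity, the system has solutions tending to $x_*$ as $w\to0$. Let $x_w$ minimize $L(\cdot;\lambda_*)$, or equivalently $f$, over its solutions in $U$. By (9), $x_w\to x_*$. For small $w$ there is then a multiplier $\lambda_w$ with $-\nabla L(x_w;\lambda_w)\in N(C,x_w)$. Lemma 3.1 gives $\lambda_w\to\lambda_*$, so $\delta(x_w,\lambda_*)\to0$.

Now take $w=\mu(\lambda'-\lambda)$. The iterate $x_w$ produces the update $\lambda'$. If $\sigma$ is small, then $\delta(x_w,\lambda')\le\omega$ and $\|g(x_w)\|\le\theta\omega$. This proves the claim.

(3) *Reaching a bad pair.* The run consists of cycles. Each cycle starts with parameters $\mu,\omega$ and a multiplier within $\sigma(\mu,\omega)$ of $\lambda_*$, and it ends with a reduction. The first cycle starts from $\lambda_0=\lambda_*$.

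Put $b=\mu^\beta<1$. Choose $A$, independent of $j$, such that

$$M\le\theta A,\qquad 1+lM^2/\mu\le Ab^{-l}\quad\text{for all integers } l\ge0 .$$

For large $j$, let $i\ge1$ be the largest integer with $\omega b^i\ge A\delta_j$, and put $\Delta=g(x^j)/\mu$. We have $\|\Delta\|\le M\delta_j/\mu$ and $i=O(\log(1/\delta_j))$. Hence $\lambda^j-i\Delta\to\lambda_*$ as $j\to\infty$. For large $j$ we can therefore begin the cycle with a steering step to $\lambda^j-i\Delta$.

In each of the next $i$ steps we use the iterate $x^j$. In the $\nu$th of these steps, the tolerance is $\omega b^\nu$ and the update is $\lambda^j-(i-\nu)\Delta$. The test (3) is passed because

$$\delta\big(x^j,\lambda^j-(i-\nu)\Delta\big)\le\delta_j\big(1+(i-\nu)M^2/\mu\big)\le A\delta_jb^{\nu-i}\le\omega b^\nu .$$

The step is successful because $\|g(x^j)\|\le M\delta_j\le\theta A\delta_j\le\theta\omega b^\nu$.

At $\nu=i$ the update equals $\lambda^j$, and the tolerance is below $A\delta_j/b$. The quotient in (8) is then at least

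$$(1+A/b)^{-\gamma}\,s_j/\delta_j^\gamma.\tag{11}$$

(4) *Closing the cycle.* We continue with exact steps. As long as they are successful, the multiplier stays within

$$\sum_{\nu>i}\theta\omega b^\nu/\mu\le\frac{\theta A\delta_j}{\mu(1-b)}$$

of $\lambda^j$. For large $j$ this bound is at most $s_j/2$, so that $s_j/2\le\|\lambda_k-\lambda_*\|\le3s_j/2$. In particular, exact steps remain available.

Suppose all of these steps were successful. Then $g(x_k)\to0$, and $\lambda_k^\sharp$ would converge to a point other than $\lambda_*$. But (10) would give $x_k\to x_*$, so this limit would lie in $\Lambda$ by Lemma 3.1. This is a contradiction, and a reduction occurs after finitely many steps.

The parameters after the reduction are $\tau\mu$ and $\omega_0(\tau\mu)^\alpha$, which do not depend on $j$. For large $j$ we thus have $3s_j/2\le\sigma(\tau\mu,\omega_0(\tau\mu)^\alpha)$, and the next cycle can start.

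In the $N$th cycle choose $j$ so large that, in addition, (11) exceeds $N$ and $\delta_j+s_j\le1/N$. All iterates of that cycle lie within $\max\{\omega,\delta_j,3Ms_j/2\}$ of $x_*$. As $\mu$ and $\omega$ tend to $0$ from cycle to cycle, the run has the required properties. ∎

**THEOREM 4.4.** *Assume $(\mathcal H_1)$ and $g(x_*)=0$. The following are equivalent.*

1. *Condition $(\mathcal Q)$ holds at $x_*$.*
2. *For every objective with locally Lipschitz gradient there is a vector $\lambda_*$ such that (1) holds along every subsequence, of every run, that converges to $x_*$. The constant $K$ may depend on the run and the subsequence.*
3. *The same holds for convex quadratic objectives and runs converging to $x_*$.*

*Proof.* Theorem 4.2 shows that item 1 implies item 2, and item 2 contains item 3.

Assume item 3 and consider $f_0$, for which $0\in\Lambda$. Every $\lambda\in\Lambda$ gives a constant run $x_k=x_*$, $\lambda_k=\lambda$. Since $\omega_k\to0$, estimate (1) forces $\Lambda=\{0\}$.

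If $(\mathcal Q)$ failed, then $(\mathcal E_1)$ would fail by Proposition 3.4. Theorem 4.3 would give a run for the objective $f_0+a\|\cdot-x_*\|^2$ which converges to $x_*$ and violates (1) with $\lambda_*=0$. No other $\lambda_*$ is possible, again because of the constant run. ∎

## 5. SDP-representable sets.

Let $\pi(x,u)=x$, and let $C=\pi(\widetilde C)$, where both sets are closed and convex. We regard $f$ and $g$ as functions of $(x,u)$. For any $u_*$ with $(x_*,u_*)\in\widetilde C$,

$$y\in N_*\iff(y,0)\in N(\widetilde C,(x_*,u_*)).\tag{12}$$

In particular, the lifted program has the same multiplier set $\Lambda$.

**THEOREM 5.1.** *If $(\mathcal Q)$ holds for $\widetilde C$ at some point $(x_*,u_*)$, then it holds for $C$ at $x_*$. In particular, if $\widetilde C$ has a stratification and satisfies $(\mathcal H_2)$ at one such point, then items 1–3 of Theorem 4.2 hold for the algorithm in $x$-space with the ordinary test (3).*

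*Proof.* By (12), $\pi$ maps the lifted lineality space into $V_*$. If $\tilde h$ satisfies the three inequalities of $(\mathcal Q)$ for $\widetilde C$, then $\pi\tilde h$ satisfies them for $C$. The second statement follows from Corollary 3.5 and Theorem 4.2. ∎

In contrast to [15, Theorem 5.1], no slack variables $u_k$ have to be computed, tested, or assumed to accumulate.

We next consider matrix inequalities, with or without $(\mathcal H_2)$. Let $C=\{x:\mathcal B(x)\preceq0\}$, where $\mathcal B:\mathbb R^n\to\mathbb S_p$ is of class $\mathcal C^2$. Assume Robinson's condition for the matrix inequality alone:

$$\mathcal B(x_*)+\mathcal B'(x_*)v\prec0\quad\text{for some }v.\tag{13}$$

For an LMI this is strict feasibility. Under (13) the set $C$ is strongly amenable, so (2) holds [16, Proposition 13.32].

Let the $r$ columns of $Y$ form an orthonormal basis of $\ker\mathcal B(x_*)$, and put $\mathcal M h=Y^T(\mathcal B'(x_*)h)Y$. Then $\mathcal Mv\prec0$, and by [17],

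$$T_*=\{h:\mathcal Mh\preceq0\},\qquad N_*=\{\mathcal M^TZ:Z\in\mathbb S_r,\ Z\succeq0\}.$$

If $\Lambda\ne\emptyset$, the affine space

$$\mathcal L=\{Z\in\mathbb S_r:\mathcal M^TZ+\nabla f(x_*)\in\operatorname{range}J_*^T\}$$

meets the positive semidefinite cone $\mathbb S_r^+$. Sturm's theorem [18, section 3] states that, on bounded subsets of $\mathbb S_r^+$,

$$\operatorname{dist}(Z,\mathcal L\cap\mathbb S_r^+)\le K\operatorname{dist}(Z,\mathcal L)^{2^{-d}}.\tag{14}$$

Here $d\le r-1$ is the singularity degree of this system, and $d=0$ if $\mathcal L$ contains a positive definite matrix. For $r=0$ we put $d=0$.

**LEMMA 5.2.** *Assume (13).*

1. *There is $\kappa$ with $\operatorname{dist}(x_*+h,C)\le\kappa\|h\|^2$ for all $h\in T_*$.*
2. *If $\Lambda\ne\emptyset$, then $\operatorname{dist}(\lambda,\Lambda)\le KD(\lambda)^{2^{-d}}$ on bounded sets.*

*Proof.* (1) Only small $h$ matter. Put $z=x_*+h+c\|h\|^2v$, where $c\|h\|\|v\|\le1$. The block of $\mathcal B(z)$ on the range of $\mathcal B(x_*)$ is negative definite. Its Schur complement is

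$$\mathcal Mh+c\|h\|^2\mathcal Mv+O(\|h\|^2),$$

with a remainder bound independent of $c$. For fixed large $c$ and small $h$, this matrix is negative semidefinite. Hence $z\in C$.

(2) Write the projection of $y(\lambda)$ onto $N_*$ as $\mathcal M^TZ$ with $Z\succeq0$. Since $\mathcal Mv\prec0$, these matrices $Z$ are bounded for bounded $\lambda$. The linear equations defining $\mathcal L$ are violated by at most $D(\lambda)$, so $\operatorname{dist}(Z,\mathcal L)=O(D(\lambda))$.

By (14), there is $Z'\in\mathcal L\cap\mathbb S_r^+$ within $O(D(\lambda)^{2^{-d}})$ of $Z$. We have $\mathcal M^TZ'=y(\lambda')$ for some $\lambda'\in\Lambda$, and we may choose $\lambda'$ so that $\lambda-\lambda'\perp\ker J_*^T$. Then

$$\|\lambda-\lambda'\|=O(\|y(\lambda)-y(\lambda')\|)=O(D(\lambda)^{2^{-d}}).\qquad∎$$

**THEOREM 5.3.** *Let $f$ and $g$ have locally Lipschitz derivatives, and let $x_k\to x_*$, $k\in\mathcal K$.*

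1. *Let $C=\{x:\mathcal B(x)\preceq0\}$ satisfy (13). Then $(\mathcal H_2)$ implies $(\mathcal Q)$. Without $(\mathcal H_2)$, if $\lambda_k^\sharp$, $k\in\mathcal K$, is bounded, then $x_*$ is a KKT point and*
$$\operatorname{dist}(\lambda_k^\sharp,\Lambda)\le K(\omega_k+\|x_k-x_*\|)^{2^{-d}},\qquad k\in\mathcal K.$$
2. *Let $C$ be closed and the projection of a strictly feasible LMI-set $\widetilde C$. If $\lambda_k^\sharp$, $k\in\mathcal K$, is bounded, then $x_*$ is a KKT point and*
$$\operatorname{dist}(\lambda_k^\sharp,\Lambda)\le K(\omega_k+\|x_k-x_*\|)^{1/(2^{d+1}-1)},\qquad k\in\mathcal K,$$
*where $d$ is the singularity degree at any point $(x_*,u_*)\in\widetilde C$.*

*Proof.* (1) Under $(\mathcal H_2)$, for each unit vector $\xi$ choose $h_\xi\in V_*$ with $J_*h_\xi=-2\xi$, bounded uniformly in $\xi$. By Lemma 5.2, $C$ contains a point within $O(t^2)$ of $x_*+th_\xi$. This point verifies $(\mathcal Q)$.

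For the Hölder estimates, Lemma 4.1 and (4) reduce the task to proving the corresponding $(\mathcal E_\gamma)$. Let $\|\lambda\|\le R$, $D=D(\lambda)$, and $s=\operatorname{dist}(\lambda,\Lambda)$.

The projection $h$ of $y(\lambda)$ onto $T_*$ satisfies $\|h\|=D$ and $y(\lambda)^Th=D^2$. By Lemma 5.2 there is $z\in C$ within $\kappa t^2D^2$ of $x_*+th$. Fix $t>0$ small, depending only on $R$. Then $z\in U$ and

$$\|z-x_*\|\le2tD,\qquad y(\lambda)^T(z-x_*)\ge tD^2/2.\tag{15}$$

If also $16Mt\le1$, then (5) gives $tD^2/4\le M\delta^2+D\delta$. Thus $D=O(\delta)$, and Lemma 5.2 yields $s=O(\delta^{2^{-d}})$.

(2) Let $\widetilde D$ be the distance from $(y(\lambda),0)$ to $N(\widetilde C,(x_*,u_*))$. By (12) and Lemma 5.2 applied to $\widetilde C$, we have $s^{2^d}=O(\widetilde D)$.

Carry out the construction of (15) in $\widetilde C$, and project the resulting point. This gives $z\in C$ satisfying (15) with $\widetilde D$ in place of $D$. Now apply (5) to the set $C$, and use $D(\lambda)\le\|J_*\|s$. We obtain

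$$t\widetilde D^2/4\le M\delta^2+\|J_*\|s\delta,\qquad\text{hence}\qquad s^{2^{d+1}}=O(\delta^2+s\delta).$$

If $\delta\le s$, it follows that $s^{2^{d+1}-1}=O(\delta)$. If $s<\delta$, the same bound holds because $s$ is bounded. ∎

*Example 2.* Fix $\ell\ge1$. Write $u_0=x_1$ and $u_{\ell+1}=1$. Let $\widetilde C$ be the set of points $(x_1,x_2,u_1,\dots,u_\ell)$ satisfying

$$W=\begin{pmatrix}x_2&u_0&u_1&\cdots&u_\ell\\u_0&u_1&&&\\u_1&&u_2&&\\\vdots&&&\ddots&\\u_\ell&&&&u_{\ell+1}\end{pmatrix}\succeq0 .$$

This LMI is strictly feasible. The inequalities $u_j^2\le x_2u_{j+1}$ bound $u$ in terms of $x_2$, so the projection $C\subset\mathbb R^2$ is closed. Take $f=x_2$, $g=x_1$, and the origin as reference point. There $r=\ell+1$, so $d\le\ell$.

For $t\ne0$ put $c_j=2t^{2^j}$, $0\le j\le\ell$, so that $2c_{j+1}=c_j^2$. With $e=(1,-c_0,\dots,-c_\ell)^T$, the quadratic form telescopes:

$$e^TWe=x_2-4tx_1+c_\ell^2 .$$

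It vanishes at the point of $\widetilde C$ defined by $We=0$, namely

$$u_j=c_jc_{j+1}\cdots c_\ell=2^{\ell+1-j}t^{2^{\ell+1}-2^j},\qquad x_2=4tx_1-c_\ell^2 .$$

This point therefore minimizes $L(\cdot;\lambda)$ over $\widetilde C$ for $\lambda=-4t$, and the minimum is negative. It follows that $\Lambda=\{0\}$. As $t\to0$, these pairs satisfy

$$\delta\asymp|\lambda|^{2^\ell}\ \text{ for }\widetilde C,\qquad\delta\asymp|\lambda|^{2^{\ell+1}-1}\ \text{ for }C .$$

By Theorem 4.3, every exponent above $2^{-\ell}$ for $\widetilde C$, or above $1/(2^{\ell+1}-1)$ for $C$, is violated by a convergent run with a convex quadratic objective. Thus $d=\ell=r-1$, and both exponents in Theorem 5.3 are sharp.

The same points show that $T(C,0)=\{x_2\ge0\}$, so $(\mathcal H_2)$ holds for $C$. As $(\mathcal E_1)$ fails, $C$ has no stratification at $0$, by Corollary 3.5 and Proposition 3.4.

For $\ell=1$, however, $\widetilde C$ has a stratification at every boundary point. At the origin its tangent cone is pointed, so the zero subspace serves. At all other boundary points $W$ has rank two, and the boundary is smooth. Hence stratifications are not preserved under projection.

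## 6. Discussion.

Estimate (1) is closely tied to the behavior of the penalty parameter. Once the second order conditions are made favorable, it decides whether $\mu_k$ stays away from $0$. The sufficiency argument below follows the pattern of [5].

**PROPOSITION 6.1.** *Assume $(\mathcal H_1)$, $g(x_*)=0$, $\Lambda=\{\lambda_*\}$, and $\alpha,\beta<1$. Let $a$ be sufficiently large. Then $\mu_k$ is eventually constant in every run for $f_a$ converging to $x_*$ if and only if $(\mathcal Q_f)$ holds.*

*Proof.* Necessity follows from Proposition 3.3 and Theorem 4.3.

For sufficiency, put $h_k=x_k-x_*$ and $e_k=\|\lambda_k^\sharp-\lambda_*\|$. Since $(\mathcal R)$ holds, Theorem 4.2 gives $e_k\le K(\omega_k+\|h_k\|)\to0$. In particular, $\lambda_k$ is bounded.

Take the scalar product of the residual in (3) with $h_k$. Use (2) at $x_k$ and at $x_*$, together with $J(x_k)h_k=g(x_k)+O(\|h_k\|^2)$. For large $k$ this gives

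$$(2a-M)\|h_k\|^2\le\omega_k\|h_k\|+e_k\|g(x_k)\|,$$

with $M$ independent of $a$. If $2a\ge M+1$, we conclude that $e_k=O(\omega_k+\|g(x_k)\|)$.

Suppose $\mu_k\to0$. From $g(x_k)=\mu_k(\lambda_k^\sharp-\lambda_k)$ we obtain

$$\|g(x_k)\|=O\big(\mu_k(\|\lambda_k-\lambda_*\|+\omega_k)\big).$$

After a reduction, the right-hand side is $O(\mu_k)=o(\eta_k)$, since $\alpha<1$. After a successful step, $\|\lambda_k-\lambda_*\|=e_{k-1}=O(\eta_{k-1})$. The right-hand side is then $O(\mu_k\eta_{k-1})=o(\eta_k)$, since $\beta<1$. All late steps are therefore successful, which contradicts $\mu_k\to0$. ∎

Three limits of our results should be kept in mind.

- The runs in Theorem 4.3 use the freedom allowed by the test (3). A particular subproblem solver may behave better.
- For nonunique multipliers, we prove necessity of $(\mathcal Q_f)$ only in the uniform sense of the remark after Theorem 4.2.
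- When $(\mathcal R)$ fails, boundedness of the multiplier updates remains a hypothesis.

## 7. Application.

The static output feedback program of [15, section 7.1] combines LMIs in symmetric $n\times n$ matrices $X,Y$ with the $n^2$ equations $g(X,Y)=XY-I=0$. At a feasible point the derivative of $g$ is

$$(H_1,H_2)\mapsto(H_1+XH_2X)X^{-1}.$$

Its rank is $n(n+1)/2$, which is less than $n^2$ for $n\ge2$. Thus $(\mathcal H_2)$ fails at every feasible point, and [15, Theorem 4.4] does not apply to this program.

Theorem 5.3 does apply, provided the LMIs, taken in closed form, are strictly feasible and the multiplier updates are bounded. By Lemma 4.1, boundedness is automatic when the penalty parameter becomes constant, which [15, section 6] reports to be frequent in practice. Every accumulation point is then a KKT point, and the first estimate of Theorem 5.3 holds along each convergent subsequence. The estimate is Lipschitz if some matrix multiplier is strictly complementary.
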